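# Sharp Stability Thresholds for the Real-Time Iteration Scheme on Arbitrary Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability proof for the real-time iteration scheme with shift and zero terminal constraint assumes a small terminal multiplier, which is to be obtained from a long horizon. Ideal predictive control needs no such assumption. We determine how accurate the optimizer must be to do without it.

We treat problems without inequality constraints, measure errors in a seminorm in which the objective grows quadratically, and require shifted solutions to lie well inside the optimizer's region of convergence. Suppose that one iteration turns an error $e$ into a loss of optimality of at most $(\gamma e)^2$ and an error of at most $\nu e$ in the remaining plan. Then the scheme is stable on every horizon if $\gamma+\nu\le1$. In terms of the contraction rate $\kappa$, it is stable if $\kappa\le\sin(\frac12\arcsin\frac1h)$, where $h^2$ bounds the curvature of the cost in the first control.

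Neither threshold can be raised. Beyond it, for every sufficiently long horizon, there is a linear-quadratic problem on which a nonsymmetric Newton type method diverges in closed loop, although it solves each fixed problem in two iterations. The value $\gamma=\nu=\frac12$ is sharp even for the Gauss-Newton method.

## 1 Introduction

Nonlinear model predictive control (NMPC) computes feedback by solving an optimal control problem at each sampling instant. The real-time iteration scheme [DBS05] performs only one Newton type iteration and passes the result on to the next problem. Diehl, Findeisen, Allgöwer, Bock and Schlöder [DFA+05] proved nominal stability of the variant with a shift and a zero terminal constraint. They identify one hypothesis as essential, their Assumption 3. It asks that the multiplier of the terminal constraint be small, and they argue that a long horizon achieves this.

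The purpose of the terminal constraint, however, is to make ideal NMPC stable on *every* horizon on which it is feasible [KG88]. We ask when the real-time iterations inherit this property. Under the solvability and growth assumptions of Section 2.2, and provided that shifted solutions stay well inside the optimizer's region of convergence, we obtain the following answers.

- **Stability.** Each of the conditions $\gamma+\nu\le1$ and $\kappa\le\sin(\frac12\arcsin\frac1h)$ suffices. Neither involves the horizon length or the decay rate of the ideal closed loop.
- **Sharpness.** Both conditions are best possible over the class of problems and optimizers considered. Our counterexamples depend on the horizon. The linear ones use a nonsymmetric approximation of the KKT matrix. A nonlinear one, with $\gamma=\nu$ arbitrarily close to $\frac12$, uses exact Newton steps.
- **The value of a long horizon.** For a fixed linear-quadratic problem, the critical contraction rate tends to $1/h$ as the horizon grows. For given $h$, a long horizon therefore gains a factor between $\sqrt2$ and $2$.

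### 1.1 Discrete Time NMPC with a Zero Terminal Constraint

We consider a system $x^{k+1}=f(x^k,u^k)$ and a stage cost $L$, both twice continuously differentiable, with $f(0,0)=0$, $L(0,0)=0$ and

$$L(x,u)\ge m|x|^2\quad\text{for some }m>0. \tag{1}$$

Here $|\cdot|$ is the Euclidean norm.

**Definition 1.1 ($P(x)$)**

$$\min_{s_i,q_i}\ \sum_{i=0}^N L(s_i,q_i)\quad\text{subject to}\quad x-s_0=0,\quad f(s_i,q_i)-s_{i+1}=0\ \ (i<N),\quad f(s_N,q_N)=0.$$

We collect variables and multipliers in $w=(\lambda_0,s_0,q_0,\dots,\lambda_N,s_N,q_N,\lambda_{N+1})$. The primal-dual solution is $w^*(x)$, the optimal value is $V(x)$, and the ideal feedback is $u^*(x):=q_0^*(x)$.

The *shrunk problem* $\tilde P(x)$ is the same problem with one stage fewer. Its value is $\tilde V(x)$ and its primal-dual solution is $\tilde w^*(x)$. Appending a zero stage gives $\hat w(x):=(\tilde w^*(x),0,0,0)$. This vector is feasible for $P(x)$ with objective $\tilde V(x)$, so $V\le\tilde V$.

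### 1.2 Organisation of the Paper

Section 2 describes the scheme, the assumptions and earlier work. Section 3 proves the stability results, and Section 4 treats long horizons. The examples that show sharpness follow in Section 5, and Section 6 concludes.

## 2 Real-Time Iteration Scheme

### 2.1 Newton Type Iterations with Shift

Let $\mathcal L_x$ be the Lagrangian of $P(x)$. Its second derivative $K$ is the KKT matrix. A Newton type method uses an approximation $J(w)$ of $K$ to replace a guess $w$ by

$$w'=w-J(w)^{-1}\nabla_w\mathcal L_x(w). \tag{2}$$

Our stability results hold for an arbitrary map $(x,w)\mapsto w'$, which we call the *optimizer*. It may consist of several iterations, and $w'$ need not be feasible.

The first control of $w'$ is applied and the rest is shifted. With $Sw:=(\lambda_1,s_1,q_1,\dots,\lambda_{N+1},0,0,0)$, the system-optimizer dynamics are

$$u=q_0',\qquad x^+=f(x,u),\qquad w^+=Sw'. \tag{3}$$

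### 2.2 Error Measures and Assumptions

Fix a seminorm $\|\cdot\|$ on the vectors $w$, and constants $\alpha,r\in(0,\infty]$. Let $X_\alpha$ be the set of feasible states with $V(x)\le\alpha$. Write $e:=\|w-w^*(x)\|$ for the error of the guess, and define

$$\Xi:=\{(x,w)\mid x\in X_\alpha,\ e\le r\},\qquad \tilde X:=\{x^+\mid (x,w)\in\Xi\}.$$

**Assumption A** *Problem $P(x)$ has a unique primal-dual solution for $x\in X_\alpha\cup\tilde X$, and so has $\tilde P(x)$ for $x\in\tilde X$. There is an $M$ with $V(x)\le M|x|^2$ on $X_\alpha$.*

Even with an exact optimizer, moving the horizon creates the error

$$g(x):=\|\hat w(x)-w^*(x)\|.$$

We write $\bar g$ for its supremum over $\tilde X\cap X_\alpha$.

**Assumption B** *There is an $m_0\in[0,m)$ such that $g(x)^2\le\tilde V(x)-V(x)+m_0|x|^2$ for all $x\in\tilde X$.*

**Remark:** Suppose that the seminorm involves only primal variables and that the objective has *quadratic growth*: at every feasible $w$ it is at least $V(x)+\|w-w^*(x)\|^2$. Then Assumption B holds with $m_0=0$. The constant $m_0$ accommodates norms that include multipliers. Indeed, any bound $g(x)\le\eta|x|$, however large $\eta$ is, gives Assumption B after the norm is rescaled.

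We measure the quality of $w'$ by

$$\Lambda:=L(x,u)+\tilde V(x^+)-V(x),\qquad T:=\|Sw'-\hat w(x^+)\|. \tag{4}$$

The *loss* $\Lambda\ge0$ is the cost of committing to $u$. The *tail error* $T$ is the distance of the remaining plan from the optimal continuation at the true successor state.

**Assumption C** *There are $\gamma,\nu>0$ such that $\Lambda\le\gamma^2e^2$ and $T\le\nu e$ on $\Xi$.*

**Remark:** Both quantities are estimated in the appendix of [DFA+05], without use of Assumptions 3 and 4 of that paper. In its notation, if $\delta<\frac12$ and $\|S\|\le1$, then its inequalities (43) and the proof of its Theorem 4.2 give these bounds on its set $\Xi$, with $\nu=\delta/(1-2\delta)$ and $\gamma=\sqrt{2B}\,\nu$.

Often only a contraction rate is known. For that case we use the following alternative.

**Assumption D** *There is a seminorm $|\cdot|_u$ on the controls such that $|q_0|_u^2+\|Sw\|^2\le\|w\|^2$ for all $w$. There are $\kappa>0$ and $h\ge1$ such that on $\Xi$, with $a:=|u-u^*(x)|_u$,*

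$$\|w'-w^*(x)\|\le\kappa e, \tag{5a}$$

$$\Lambda\le h^2a^2,\qquad a^2+\|\hat w(x^+)-Sw^*(x)\|^2\le h^2a^2. \tag{5b}$$

If the squared seminorm is a sum of identical stage terms and quadratic growth holds, the second inequality in (5b) follows from the first. The reason is that $(x,u)$, continued optimally from $x^+$, is feasible for $P(x)$ with objective $V(x)+\Lambda$.

### 2.3 Connection to Existing Approaches

Schemes with feasible iterates of decreasing cost are stable on every horizon [SMR99]; see also [FE17]. Simultaneous Newton type iterates generally have neither property.

For linearly convergent optimizers, stability is known if sufficiently many iterations are made [GK10, LNK20, LSL+20] or if sampling is sufficiently fast [ZTD21]. The paper [ZTD21] constructs a Lyapunov function from the value function and the optimizer error, for a scheme without shift. For a shifted linear-quadratic scheme, [JOHK19] gives an explicit iteration bound that grows with the ratio of optimal cost to stage cost, and a cost bound that is a multiple of $V(x^0)$. These works allow inequality constraints, which we do not treat. They give sufficient conditions, and we know of no matching lower bounds.

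Regarding $\tilde V-V$ as an additional stage cost is the idea behind the fake Riccati equation [BGPK85] and inverse optimality [MS97]. In [DFA+05] this term is dropped in the last step of the proof of Theorem 4.2. Here it pays for the error $g$ that the moving horizon creates in the optimizer.

## 3 Nominal Stability on Every Horizon

### 3.1 A Lyapunov Function

For $c\in(0,1)$ define

$$W_c(x,w):=V(x)-m_0|x|^2+c\,e^2,\qquad \Xi_c:=\{(x,w)\in\Xi\mid W_c(x,w)\le(1-\tfrac{m_0}m)\alpha\}.$$

By (1), $W_c\ge(1-\frac{m_0}m)V+ce^2$.

**Definition 3.1** *The scheme is nominally stable with weight $c$ if $\Xi_c$ is invariant under (3) and, on this set,*

$$W_c(x^+,w^+)\le W_c(x,w)-(1-\tfrac{m_0}m)L(x,u).$$

This implies Lyapunov stability in $(x,e)$ and, by summation, $x^k\to0$. If $m_0=0$, then $\Xi_c$ contains $(x,w^*(x))$ for every $x\in X_\alpha$, and

$$\sum_{k=0}^\infty L(x^k,u^k)\le V(x^0)+c\,\|w^0-w^*(x^0)\|^2. \tag{6}$$

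An exactly initialized scheme then needs no back-off from the boundary of $X_\alpha$, and it satisfies the usual cost bound of ideal NMPC.

**Lemma 3.1 (Decrease of $W_c$)** *Suppose Assumptions A and B. Let $c\in(0,1)$, $\vartheta\in[0,1]$ and $\nu<1$ be such that $\bar g\le(1-\nu)r$ and, on $\Xi$,*

$$\frac{\Lambda}{c}+\frac{T^2}{1-c}\le\vartheta^2e^2,\qquad T\le\nu e. \tag{7}$$

*Then the scheme is nominally stable with weight $c$. If $\vartheta<1$, then $W_c$ decays geometrically.*

**Proof:** The next error satisfies $e^+\le T+g(x^+)$. By the Cauchy-Schwarz inequality,

$$c\,(e^+)^2\le\frac{c}{1-c}T^2+g(x^+)^2.$$

Using Assumption B, then (4), then (7), we obtain

$$W_c(x^+,w^+)\le\tilde V(x^+)+\frac{c}{1-c}T^2=V(x)-L(x,u)+\Lambda+\frac{c}{1-c}T^2\le V(x)-L(x,u)+c\vartheta^2e^2.$$

Since $m_0|x|^2\le\frac{m_0}mL(x,u)$, it follows that

$$W_c(x^+,w^+)-W_c(x,w)\le-(1-\tfrac{m_0}m)L(x,u)-c(1-\vartheta^2)e^2. \tag{8}$$

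If $(x,w)\in\Xi_c$, then (8) gives $V(x^+)\le\alpha$. Hence $e^+\le\nu r+\bar g\le r$, and $\Xi_c$ is invariant. Finally, the right side of (8) is at most $-\min\{(m-m_0)/M,\,1-\vartheta^2\}\,W_c(x,w)$. ∎

**Remark:** The condition on $\bar g$ only keeps the guesses in the region where the optimizer is assumed to work. It is void if $r=\infty$. If $g(x)\to0$ as $x\to0$, it holds on any horizon for small $\alpha$. It plays the role of condition (23) in [DFA+05], which is imposed there even on a fully converged method.

### 3.2 The Two Thresholds

**Theorem 3.2 (Threshold for Loss and Tail Error)** *Suppose Assumptions A, B and C, with $\bar g\le(1-\nu)r$ and*

$$\gamma+\nu\le1.$$

*Then the scheme is nominally stable with weight $c=\gamma/(\gamma+\nu)$. If $\gamma+\nu<1$, then $x^k$ and the errors converge to zero exponentially.*

**Proof:** We have $\gamma^2/c+\nu^2/(1-c)=(\gamma+\nu)^2$. Apply Lemma 3.1 with $\vartheta=\gamma+\nu$. ∎

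**Theorem 3.3 (Threshold for the Contraction Rate)** *Suppose Assumptions A, B and D, with $\bar g\le(1-h\kappa)r$ and*

$$\kappa\le\kappa_*(h):=\sin\Big(\frac12\arcsin\frac1h\Big).$$

*Then the scheme is nominally stable with weight $\frac12$. If $\kappa<\kappa_*(h)$, then $x^k$ and the errors converge to zero exponentially.*

**Proof:** Put $\beta:=\sqrt{h^2-1}$ and $t:=\|S(w'-w^*(x))\|$. Assumption D gives $a^2+t^2\le\kappa^2e^2$ and

$$T\le t+\beta a\le h\kappa e,\qquad \Lambda\le h^2a^2\le(h\kappa e)^2. \tag{9}$$

The quadratic form $h^2a^2+(t+\beta a)^2$ has trace $2h^2$ and determinant $h^2$. With $\varphi:=\arcsin(1/h)$, its largest eigenvalue is

$$h(h+\beta)=\frac1{1-\cos\varphi}=\frac1{2\kappa_*^2}.$$

Thus $2\Lambda+2T^2\le(\kappa/\kappa_*)^2e^2$. Moreover,

$$h\kappa_*=\frac1{2\cos(\varphi/2)}\in\Big[\frac12,\frac1{\sqrt2}\Big]. \tag{10}$$

So Lemma 3.1 applies with $c=\frac12$, $\vartheta=\kappa/\kappa_*$ and $\nu=h\kappa<1$. ∎

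### 3.3 Linear-Quadratic Problems

By a *linear-quadratic problem* we mean $f=Ax+Bu$ and $L=x^TQx+u^TRu$, where $Q$ and $R$ are positive definite and $(B,AB,\dots,A^{N-1}B)$ has full row rank. We use the *cost seminorm*

$$\|w\|^2:=\sum_{i=0}^NL(s_i,q_i),\qquad |u|_u^2:=u^TRu,$$

and take $\alpha=r=\infty$. Write $V(x)=x^TPx$ and $\tilde V(x)=x^T\tilde Px$.

Quadratic growth holds with equality, so Assumptions A and B hold with $m_0=0$. The principle of optimality gives $Sw^*(x)=\hat w(f(x,u^*(x)))$. With $\Delta u:=u-u^*(x)$, therefore,

$$\Lambda=\Delta u^T(R+B^T\tilde PB)\Delta u=a^2+\|\hat w(x^+)-Sw^*(x)\|^2. \tag{11}$$

Hence (5b) holds with

$$h^2=\lambda_{\max}\big(R^{-1}(R+B^T\tilde PB)\big). \tag{12}$$

This number does not increase with $N$. By (10), any $\ell\ge\log(2h)/\log(1/\kappa)$ iterations of a method with rate $\kappa<1$ give stability. There is also a condition that does not involve $h$.

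**Corollary 3.4 (A Threshold without $h$)** *For a linear-quadratic problem, suppose (5a) and $T\le\nu e$, where $\kappa,\nu>0$ and $\kappa+2\nu\le1$. Then the scheme is nominally stable.*

**Proof:** With $t$ as above, (11) gives $\Lambda\le a^2+(t+T)^2\le(\sqrt{a^2+t^2}+T)^2$. Apply Theorem 3.2 with $\gamma=\kappa+\nu$. ∎

## 4 The Effect of a Long Horizon

We now keep the system fixed, in order to see what a small horizon error adds.

**Theorem 4.1 (Critical Rate for a Given Problem)** *Consider a linear-quadratic problem, with $h$ from (12), $m=\lambda_{\min}(Q)$ and $\eta^2=\lambda_{\max}(\tilde P-P)$.*

*a) If $h\kappa(1+\eta/\sqrt m)<1$, every optimizer that satisfies (5a) gives exponential convergence.*

*b) If $h\kappa(1-\eta/\sqrt m)>1$, some optimizer that satisfies (5a) gives an unbounded state trajectory.*

**Proof:** Note that $g(x)\le\eta|x|$.

a) Choose $s>0$ with $s\eta<\sqrt m$ and $h\kappa(1+1/s)<1$, and multiply the seminorm by $s$. Assumption B then holds with $m_0=s^2\eta^2$. By (9), Assumption C holds with $\gamma=h\kappa/s$ and $\nu=h\kappa$. Apply Theorem 3.2.

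b) Let $\beta:=\sqrt{h^2-1}>0$, and choose $\bar u$ with $|\bar u|_u=1$ and $\tilde V(B\bar u)=\beta^2$. Let $v$ be the vector with first stage $(0,0,\beta\bar u/h)$ and with $Sv=-\hat w(B\bar u)/(\beta h)$. Then $\|v\|=1$.

The optimizer $w':=w^*(x)+\kappa e\,v$ satisfies (5a). It has $\Lambda=(\kappa\beta e)^2$ and

$$T=\kappa e\Big(\frac1{\beta h}+\frac\beta h\Big)\beta=h\kappa e.$$

Start with $x^0=0$ and error $e_0>0$, and put $E_j^2:=\sum_{k\le j}e_k^2$. Summing the inequalities $V(x^{k+1})+m|x^k|^2\le V(x^k)+\Lambda_k$ gives

$$m\sum_{k\le j+1}|x^k|^2\le(h\kappa E_j)^2.$$

Since $h\kappa e_k\le e_{k+1}+\eta|x^{k+1}|$, the triangle inequality yields $E_{j+1}\ge h\kappa(1-\eta/\sqrt m)E_j$. So $e_k$ is unbounded. Because $x^{k+1}-f(x^k,u^*(x^k))=\kappa e_k(\beta/h)B\bar u$, the states are unbounded too. ∎

For a fixed system and cost, the matrices $P$ decrease with $N$ and therefore converge. Thus $\eta\to0$, and $h$ tends to a limit $h_\infty$. The critical rate tends to $1/h_\infty$. Writing $1/h=\sin\varphi$, the long-horizon limit admits the rates below $\sin\varphi$, while Theorem 3.3 admits those up to $\sin(\varphi/2)$. We show next that this halving of the angle cannot be avoided.

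## 5 Sharpness of the Thresholds

### 5.1 A Family of Systems

Let $N\ge2$, $n:=N-1$, $\rho\in\{0,1\}$ and $\beta>0$. Put

$$H:=\sqrt{\rho+\beta^2},\qquad \tau:=H+\beta.$$

The state $x=(y,z)\in\mathbb R^N\times\mathbb R^N$ consists of two delay lines, and the control is $u=(u_1,u_2)$. We use the averages

$$\bar y:=\frac{y_2+\dots+y_N}n,\qquad \check y:=\frac{y_1+\dots+y_{N-1}}n.$$

For a smooth function $\psi$ with $\psi(0)=0$, the system and the cost are

$$\begin{aligned}
y_1^+&=u_1+\rho\bar y+\psi(u_2), & y_{j+1}^+&=y_j,\\
z_1^+&=u_2+\beta y_1-\tau\bar y, & z_{j+1}^+&=z_j,\\
L(x,u)&=\rho u_1^2+u_2^2+\varepsilon|x|^2.
\end{aligned} \tag{13}$$

The terminal constraint prescribes all controls except $q_0=(q_{0,1},q_{0,2})$. A planned value of $u_2$ is therefore compulsory until it reaches the first stage, and then it is no longer needed. This makes the horizon error large.

We calculate at $\varepsilon=0$ and then pass to a small $\varepsilon>0$, for which (1) holds. Let $b$ be the state with $y_1=1$ and all other entries zero, and let $\mathbf 1:=(1,\dots,1)$.

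**Lemma 5.1 (Solutions for $\psi=0$)** *Let $\psi=0$. The KKT matrices $K$ of $P(x)$ and $\tilde K$ of $\tilde P(x)$ are invertible for all $\varepsilon\ge0$. For $\varepsilon=0$, the function $\tilde V$ does not depend on $z$, and*

$$\tilde V(b)=\beta^2+\frac{2H\tau}n,\qquad V(b)\le\frac{2H\tau}n,\qquad q_{0,2}^*(x)=0,\qquad q_{1,2}^*(x)=\tau\check y-\beta C(y). \tag{14}$$

*Here $C(y)$, the value of $y_1^+$ under ideal feedback, is given by*

$$\Big(H^2+\frac{2H\tau}n\Big)C(y)=\rho\bar y+\beta\tau\check y-\frac{2H\tau}{n^2}\sum_{j=1}^n(n-j)y_j. \tag{15}$$

*In particular, $C(\mathbf 1)=\tau/(nH+2\tau)$.*

The lemma is proven in the appendix. Invertibility implies that all solutions depend continuously on $\varepsilon\ge0$.

### 5.2 Divergence beyond the Thresholds

**Theorem 5.2 (Sharpness for Newton Type Methods)** *Let one of the following be given:*

- *(i) $\gamma,\nu>0$ with $\gamma+\nu>1$;*
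- *(ii) $h>1$ and $\kappa>\kappa_*(h)$;*
- *(iii) $\kappa,\nu>0$ with $\kappa+2\nu>1$.*

*For every sufficiently large $N$ there are a linear-quadratic problem with horizon $N$, $2N$ states and two controls, and a constant invertible matrix $J$, with the following properties.*

*a) The matrix $J$ differs from $K$ in at most two entries, in the Hessian and Jacobian blocks of the first stage. It is not symmetric. Iteration (2) solves every $P(x)$ in two steps from any guess.*

*b) In the cost seminorm and with the given constants, Assumption C holds in case (i), and Assumption D holds in case (ii). In case (iii), (5a) and $T\le\nu e$ hold.*

*c) For all $x^0$ outside a proper subspace, the closed loop started with $w^0=w^*(x^0)$ has unbounded states.*

**Proof:** We use (13) with $\rho=1$ and $\psi=0$. The parameters $\beta$, $v_0>0$ and $v_1<v_0$ are chosen in Step 4, independently of $N$. After that we take $N$ large, and finally $\varepsilon$ small.

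*Step 1: The matrix $J$.* For $\varepsilon=0$, define a vector $v$ by

$$s_0=0,\qquad q_0=(v_0,0),\qquad(\lambda_1,s_1,\dots,\lambda_{N+1})=v_1\tilde w^*(b),\qquad\lambda_0=A^T\lambda_1,$$

and put $d:=Kv$. The entry of $d$ that belongs to the constraint $f(s_0,q_0)-s_1=0$ is $(v_0-v_1)b$. The entry that belongs to $q_{0,2}$ is the $z_1$-component of $\lambda_1=v_1\nabla\tilde V(b)$, which is zero by Lemma 5.1. All other entries vanish by construction, except possibly the one for $q_{0,1}$.

Now keep $d$ fixed and, for any $\varepsilon\ge0$, put $v:=K^{-1}d$. Let $p$ be the unit vector with $p^Tw=q_{0,2}$. The primal part of $v$ solves a modification of $P(0)$, with a linear cost on $q_{0,1}$ and an offset in the first equation for $y_1$. In that problem $q_{0,2}$ contributes only the separate term $(1+N\varepsilon)q_{0,2}^2$. Hence $p^Tv=0$.

Define

$$J:=K+dp^T=K(I+vp^T),\qquad\text{so that}\qquad J^{-1}=(I-vp^T)K^{-1}.$$

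Since $\nabla_w\mathcal L_x(w)=K(w-w^*(x))$, iteration (2) becomes

$$w'=w^*(x)+\sigma v,\qquad\sigma:=q_{0,2}-q^*_{0,2}(x). \tag{16}$$

As $p^Tv=0$, a second iteration is exact. This proves a).

*Step 2: The constants.* We have $|\sigma|\le e$. By (11) and (16), each of $\|w'-w^*(x)\|^2$, $\Lambda$ and $T^2$ equals $\sigma^2$ times a coefficient that is continuous in $\varepsilon$. At $\varepsilon=0$ these coefficients are

$$v_0^2+v_1^2\tilde V(b),\qquad v_0^2(1+\tilde V(b)),\qquad(v_0-v_1)^2\tilde V(b),$$

and (12) equals $1+\tilde V(b)$. By (14), for large $N$ and small $\varepsilon$ the constants $\kappa,\gamma,\nu,h$ can thus be taken arbitrarily close to

$$\sqrt{v_0^2+\beta^2v_1^2},\qquad Hv_0,\qquad\beta(v_0-v_1),\qquad H, \tag{17}$$

respectively.

*Step 3: Instability.* We show that c) holds if

$$\tau v_0-\beta v_1=Hv_0+\beta(v_0-v_1)>1. \tag{18}$$

By (16), the closed loop is a linear system in $(x,\sigma)$ whose matrix is continuous in $\varepsilon$. At $\varepsilon=0$ the variable $z$ does not act on $(y,\sigma)$, and

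$$y_1^+=C(y)+v_0\sigma,\qquad\sigma^+=\tau\check y-\beta C(y)-\beta v_1\sigma.$$

For $\zeta\ge1$ take $y=(\zeta^{-1},\dots,\zeta^{-N})$ and $\sigma=(1-C(y))/v_0$. Then $y^+=\zeta y$. We also have $\sigma^+=\zeta\sigma$ precisely when

$$F(\zeta):=(\zeta+\beta v_1)(1-C(y))-v_0\big(\tau\check y-\beta C(y)\big)=0.$$

As $N\to\infty$ we have $C(\mathbf 1)\to0$, so $F(1)\to1+\beta v_1-\tau v_0<0$. For fixed $N$, $F(\zeta)\to\infty$ as $\zeta\to\infty$. Hence for large $N$ there is an eigenvalue $\zeta>1$. An eigenvalue with $|\zeta|>1$ persists for small $\varepsilon>0$.

Let $(l,l_0)$ be a corresponding left eigenvector. If $l=0$, then $\sigma^+$ would not depend on $x$. But at $y=\mathbf 1$, $z=0$, $\sigma=0$ and $\varepsilon=0$ we have $\sigma^+=\tau-\beta C(\mathbf 1)>0$, and this persists for small $\varepsilon$. So $l\ne0$.

An exact initialization has $\sigma^0=0$, and therefore $lx^k+l_0\sigma^k=\zeta^k\,lx^0$. Moreover, $x^{k+1}-f(x^k,u^*(x^k))$ is $\sigma^k$ times a fixed nonzero vector. Bounded states would thus imply bounded $\sigma^k$, and hence $lx^0=0$.

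*Step 4: The parameters.* In cases (i) and (iii), primes denote slightly smaller positive constants that still satisfy the given strict inequality.

(i) Take $\beta=1$, $Hv_0=\gamma'$ and $v_0-v_1=\nu'$.

(ii) Choose $\theta<\pi/4$ and $\kappa'$ with $\theta>0$ and $\kappa_*(h)<\sin\theta<\kappa'<\kappa$. Take $\beta=\cot2\theta$, so that $H=1/\sin2\theta<h$ and $\tau=\cot\theta$. With $v_0=\kappa'\cos\theta$ and $\beta v_1=-\kappa'\sin\theta$, the first number in (17) is $\kappa'$. The left side of (18) is $\kappa'/\sin\theta>1$.

(iii) Take $\beta v_1=\kappa'$ and $\beta v_0=\kappa'+\nu'$, with $\beta$ so large that $v_0^2+\kappa'^2<\kappa^2$. Since $\tau\ge2\beta$, the left side of (18) is at least $\kappa'+2\nu'>1$.

In each case (18) holds, and the relevant numbers in (17) are strictly below the given constants. This proves b) and c). ∎

Iteration (16) depends on the guess only through $q_{0,2}$. So the divergence persists under every other rule for filling the last stage after the shift.

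The example also shows how far the theorem of [DFA+05] can be improved in its own terms. Let $\Pi$ delete the first stage, and let $\tilde J:=\Pi J\Pi^T$. For a linear-quadratic problem and a constant $J$, Assumptions 1, 2, 4 and 5 of that paper reduce to invertibility of $J$ and $\tilde J$ and a common bound $\kappa<1$ on the operator norms of

$$J^{-1}(J-K),\qquad J^{-1}S(J-K),\qquad\tilde J^{-1}(\tilde J-\tilde K),\qquad\tilde J^{-1}\Pi(J-K). \tag{19}$$

As in that paper, the rows of $J$ for the initial value constraint are taken to be exact.

**Corollary 5.3 (Omitting the Terminal Multiplier Assumption)** *Consider linear-quadratic problems and constant matrices $J$ that satisfy these assumptions in the cost seminorm.*

*a) If $\kappa\le\sqrt5-2$, the scheme is nominally stable on every horizon.*

*b) If $\kappa>\frac13$, then for every large $N$ there is an instance that diverges as in Theorem 5.2 c). This remains true with a suitable norm in place of the seminorm.*

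**Proof:** a) The first bound in (19) gives (5a), and hence $\|w'-w\|\le(1+\kappa)e$. Let $\tilde e:=\Pi w'-\tilde w^*(x^+)$. Since $s_0'=x$, we have $\tilde K\tilde e=\Pi\nabla_w\mathcal L_x(w')=-\Pi(J-K)(w'-w)$. Thus

$$\tilde e=\tilde J^{-1}(\tilde J-\tilde K)\tilde e-\tilde J^{-1}\Pi(J-K)(w'-w).$$

It follows that $T=\|\tilde e\|\le\nu e$ with $\nu=\kappa(1+\kappa)/(1-\kappa)$. The condition of Corollary 3.4 now reads $\kappa^2+4\kappa\le1$.

b) Take case (iii) with $\nu=\kappa$. Then $\tilde J=\tilde K$, and the four matrices in (19) are

$$vp^T,\qquad-(v_0-v_1)(I-vp^T)w^*(b)p^T,\qquad0,\qquad-(v_0-v_1)\tilde w^*(b)p^T.$$

At $\varepsilon=0$ and for large $N$, the first and the last have norm below $\kappa$ by Step 2. The second has norm $(v_0-v_1)\sqrt{V(b)}$, which tends to zero with growing $N$. These strict bounds persist for small $\varepsilon>0$. They also persist if $\varepsilon\sum_i|\lambda_i|^2$ is added to $\|w\|^2$, which gives a norm. ∎

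### 5.3 A Wrong Steady State under Exact Newton Steps

The matrix $J$ above was designed to do harm. The linearization error of a standard method can have the same effect. In the Gauss-Newton method, $J(w)$ contains the exact constraint Jacobians and the Hessian of the quadratic objective.

**Theorem 5.4 (Sharpness for Gauss-Newton and Newton Steps)** *Let $\gamma>\frac12$. For every sufficiently large $N$ there is a smooth system with a quadratic stage cost satisfying (1) that has the following properties.*

*a) The uncontrolled system reaches the origin in finitely many steps.*

*b) The Gauss-Newton method solves every $P(x)$ in two iterations from any guess. Assumptions A, B and C hold in the cost seminorm, with $\alpha=r=\infty$, $m_0=0$ and $\nu=\gamma$.*

*c) For all $x^0$ in a nonempty open set, the closed loop started with $w^0=w^*(x^0)$ converges to a nonzero steady state. Along these trajectories $J(w^k)$ is the exact KKT matrix.*

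**Proof:** Use (13) with $\rho=0$ and $\beta=1$, so that $H=1$ and $\tau=2$. Property a) is then clear. Choose $\mu\in(\frac12,\gamma)$ and $0<t_0<1/\mu<t_1<2$. By mollifying the dead zone $\max\{0,\mu t-1\}$ we obtain a smooth $\psi$ with

$$0\le\psi'\le\mu,\qquad\psi(t)=0\ \ (t\le t_0),\qquad\psi(t)=\mu t-1\ \ (t\ge t_1).$$

*Step 1: The iteration.* Neither the cost nor the seminorm involves $u_1$. Substituting $u_1+\psi(u_2)$ for $u_1$ turns $P(x)$ and $\tilde P(x)$ into the problems of Lemma 5.1. This gives Assumptions A and B. Stationarity with respect to $q_{i,1}$ shows that the multipliers of all nonlinear constraints vanish at $w^*(x)$.

A Gauss-Newton step replaces $\psi$ by its tangent at each $q_{i,2}$. An affine substitution again gives the problem of Lemma 5.1. So $w'$ agrees with $w^*(x)$, except that

$$q'_{i,1}-q^*_{i,1}=\delta_i:=\psi(q^*_{i,2})-\psi(q_{i,2})-\psi'(q_{i,2})(q^*_{i,2}-q_{i,2}).$$

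A second step is therefore exact. The multipliers of the nonlinear constraints also vanish in $Sw'$. Hence all steps that follow an exact initialization are exact Newton steps.

We have $x^+=f(x,u^*(x))+\delta_0b$ and $|\delta_0|\le\mu e$. Consequently

$$\Lambda=T^2=\delta_0^2\tilde V(b)\le\mu^2\tilde V(b)e^2.$$

At $\varepsilon=0$ we have $\tilde V(b)=1+4/n$. This proves b) for large $N$ and small $\varepsilon$.

*Step 2: An affine recursion.* The guess for $q_{0,2}$ at time $k\ge1$ is $q_{1,2}^*(x^{k-1})$. Suppose that

$$q^*_{1,2}(x^{k-1})>t_1\qquad\text{and}\qquad q^*_{0,2}(x^k)<t_0. \tag{20}$$

Then $\delta_0=1-\mu q_{0,2}^*(x^k)$, so that

$$x^{k+1}=A_\varepsilon x^k+b,\qquad A_\varepsilon x:=f(x,u^*(x))-\mu q_{0,2}^*(x)\,b. \tag{21}$$

The map $A_\varepsilon$ is linear and depends continuously on $\varepsilon$. By (14), $A_0$ is the ideal closed loop. By (15),

$$C(y)=\sum_{j=1}^n\frac{4j-2n}{n^2+4n}\,y_j.$$

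Since $\sum_j|4j-2n|\le n^2+1<n^2+4n$, all eigenvalues of $A_0$ lie inside the unit circle.

*Step 3: Verification of (20).* First let $\varepsilon=0$. The fixed point $\bar x$ of (21) has $y=\frac{n+4}{n+2}\mathbf 1$, and $q_{1,2}^*(\bar x)=\frac{2n+6}{n+2}>2$. Define a sequence by $x^0=\bar x$, by $x^1=f(x^0,u^*(x^0))=\bar x-b$, and by (21) thereafter. Then $x^k=\bar x-A_0^{k-1}b$ for $k\ge1$.

The value $V$ does not increase under $A_0$, and $q_{1,2}^*(x)^2\le V(x)$. For all $k\ge0$, therefore,

$$q_{1,2}^*(x^k)\ge2-\sqrt{V(b)}\ge2-\frac2{\sqrt n},\qquad q_{0,2}^*(x^k)=0.$$

For large $N$, (20) thus holds with a margin that is independent of $k$.

Since $A_0$ is stable, the sequence depends continuously on $(\varepsilon,x^0)$, uniformly in $k$. So (20) persists for small $\varepsilon>0$ and all $x^0$ near $\bar x$. By induction, the sequence is the closed-loop trajectory. It converges to $(I-A_\varepsilon)^{-1}b\ne0$. ∎

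With a slope $\mu<\frac12$ instead, and again with $N$ large and $\varepsilon$ small, Step 1 and Theorem 3.2 give global exponential convergence to the origin. The threshold is thus attained within this one family of systems.

### 5.4 Discussion

**Fixed state dimension.** The systems (13) grow with $N$. If $J$ need not have the block structure of $K$, a fixed system with two states suffices for case (i), and for case (ii) with $\kappa>1/\sqrt2$.

Take $x_1^+=x_1+x_2$, $x_2^+=u$ and $L=u^2+\varepsilon|x|^2$, with $N\ge2$. Use $J=K(I+vp^T)$, where now $p^Tw=q_{N-1}$, and $v$ has the entries $v_0>0$ at $q_0$ and $v_1>0$ at $q_N$ and is zero elsewhere. Put $t=x_1+x_2$ and $\sigma=p^T(w-w^*(x))$. At $\varepsilon=0$ we have $q_i^*=-t/N$ for $i<N$ and $q_N^*=0$, so

$$t^+=(1-\tfrac1N)t+v_0\sigma,\qquad\sigma^+=v_1\sigma+t^+/N.$$

The characteristic polynomial takes the value $(1-v_0-v_1)/N$ at $1$. Hence the loop is unstable if $v_0+v_1>1$, and it remains so for small $\varepsilon>0$ depending on $N$. The constants at $\varepsilon=0$ are

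$$\kappa^2=v_0^2+v_1^2,\qquad\gamma^2=\frac{Nv_0^2}{N-1},\qquad\nu^2=v_1^2+\frac{v_0^2}{N-1},\qquad h^2=\frac N{N-1}.$$

Letting $N$ grow gives both claims.

**The role of the shift.** For the transition $w^+=w'$, no positive threshold in terms of $h$ alone exists. Take $x^+=-x+u$ and $L=u^2+\varepsilon x^2$. Let the optimizer return $w^*(x)$ with its first control moved towards zero by $\min\{|u^*(x)|,\kappa e\}$.

If it applies $u=0$, then $x^+=-x$ and $e^+\ge2\sqrt{V(x)}-|u^*(x)|$. At $\varepsilon=0$ we have $\sqrt{V(x)}=\sqrt{N+1}\,|u^*(x)|$ and $h^2=1+1/N$. So if $\kappa(2\sqrt{N+1}-1)>1$ and $\varepsilon$ is small, the next control is zero as well. From $w^0=w^*(-x^0)$, the state then alternates forever.

**Limitations.** Sharpness here refers to the worst case over a class. An individual problem may tolerate slower optimizers, as Theorem 4.1 shows. Our results therefore complement the theorem of [DFA+05], which allows slower contraction when the terminal multiplier is small. We have not determined whether $\kappa_*(h)$ can be raised for symmetric $J$. The exact constant in Corollary 5.3, which lies between $\sqrt5-2$ and $\frac13$, also remains open.

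## 6 Summary and Conclusions

Moving the horizon disturbs the optimizer, but it also lowers the optimal cost. Under quadratic growth, the second effect pays for the first if $\gamma+\nu\le1$ or $\kappa\le\sin(\frac12\arcsin\frac1h)$. As long as shifted solutions stay well inside the optimizer's region of convergence, the real-time iterations are then stable on every horizon and satisfy the cost bound (6).

Beyond either threshold, linear-quadratic examples diverge from an exact initialization, on arbitrarily long horizons. Beyond $\gamma=\nu=\frac12$, even exact Newton steps can hold an open-loop stable system at a wrong steady state.

## References

[BGPK85] R. R. Bitmead, M. Gevers, I. R. Petersen, and R. J. Kaye. Monotonicity and stabilizability properties of solutions of the Riccati difference equation. *Syst. Contr. Lett.*, 5:309–315, 1985.

[DBS05] M. Diehl, H. G. Bock, and J. P. Schlöder. A real-time iteration scheme for nonlinear optimization in optimal feedback control. *SIAM J. Control Optim.*, 43(5):1714–1736, 2005.

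[DFA+05] M. Diehl, R. Findeisen, F. Allgöwer, H. G. Bock, and J. P. Schlöder. Nominal stability of the real-time iteration scheme for nonlinear model predictive control. *IEE Proc. Control Theory Appl.*, 152(3):296–308, 2005. Numbers of statements and equations refer to the preprint.

[FE17] C. Feller and C. Ebenbauer. A stabilizing iteration scheme for model predictive control based on relaxed barrier functions. *Automatica*, 80:328–339, 2017.

[GK10] K. Graichen and A. Kugi. Stability and incremental improvement of suboptimal MPC without terminal constraints. *IEEE Trans. Automat. Contr.*, 55(11):2576–2580, 2010.

[JOHK19] Y. Jiang, J. Oravec, B. Houska, and M. Kvasnica. Parallel explicit model predictive control. arXiv:1903.06790, 2019.

[KG88] S. S. Keerthi and E. G. Gilbert. Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations. *J. Optim. Theory Appl.*, 57:265–293, 1988.

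[LNK20] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky. Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction. *Automatica*, 117, 2020. arXiv:1903.02605.

[LSL+20] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra. An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization. arXiv:2009.12294, 2020.

[MS97] L. Magni and R. Sepulchre. Stability margins of nonlinear receding-horizon control via inverse optimality. *Syst. Contr. Lett.*, 32:241–245, 1997.

[SMR99] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Trans. Automat. Contr.*, 44(3):648–654, 1999.

[ZTD21] A. Zanelli, Q. Tran-Dinh, and M. Diehl. A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. *Automatica*, 134, 2021. arXiv:2004.08578.

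## Appendix: Proof of Lemma 5.1

At each stage, the two controls can give arbitrary values to $y_1^+$ and $z_1^+$. So every state is reachable in $N$ steps, and the constraint Jacobians of both problems have full row rank.

The terminal constraint says that the last $N$ values fed into each delay line are zero. Hence $\tilde P(x)$ has exactly one feasible point, whose controls do not depend on $z$. In $P(x)$ only $q_0$ is free.

Let $\xi:=q_{0,1}+\rho\bar y$ be the value fed into the $y$-line at stage $0$. The remaining controls are

$$q_1=(-\rho\check y,\ \tau\check y-\beta\xi),\qquad q_i=\frac{\xi+y_1+\dots+y_{N-i}}n\,(-\rho,\tau)\quad(2\le i\le N).$$

The definitions of $H$ and $\tau$ give $\rho+\beta\tau=H\tau$ and $\rho+\tau^2=2H\tau$. For $\varepsilon=0$ the objective is therefore

$$\rho(\xi-\bar y)^2+q_{0,2}^2+\rho\check y^2+(\tau\check y-\beta\xi)^2+\frac{2H\tau}{n^2}\sum_{i=2}^N(\xi+y_1+\dots+y_{N-i})^2. \tag{22}$$

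This function is strictly convex in $(\xi,q_{0,2})$, and $\varepsilon>0$ adds a convex term. Thus $K$ and $\tilde K$ are invertible for all $\varepsilon\ge0$.

Minimizing (22) gives $q_{0,2}^*=0$ and $\xi=C(y)$ as in (15). The formula for $q_{1,2}^*$ follows. For $y=\mathbf 1$, the right side of (15) equals $H\tau-H\tau(n-1)/n=H\tau/n$, which gives the value of $C(\mathbf 1)$.

For $x=b$, the choice $\xi=q_{0,2}=0$ in (22) has cost $2H\tau/n$. This bounds $V(b)$. Finally, the feasible point of $\tilde P(b)$ has the first control $(0,-\beta)$, followed by $n$ controls equal to $(-\rho,\tau)/n$. Its cost is $\beta^2+2H\tau/n$. ∎
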